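# Likelihood versus acceptance in machine-learning-assisted Monte Carlo for the Curie–Weiss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that propose Monte Carlo moves are commonly trained by maximum likelihood, in the expectation that a better fit gives a faster sampler. We show that this expectation fails for the shallow MADE (one layer, no biases) applied to the Curie–Weiss model of $N$ spins at any fixed temperature below the critical one. First, the maximum-likelihood network has Kullback–Leibler loss of order $\log N$, but its acceptance rate vanishes as $N^{-\alpha+o(1)}$. Second, among all weights with loss at most $N^\vartheta$, $0<\vartheta\le1$, the best acceptance rate is $N^{-(1-\vartheta)\alpha_*+o(1)}$. Both exponents are explicit functions of the temperature. A non-vanishing acceptance rate is attainable, but only with an extensive loss. The same exponents govern the relaxation time when global moves alternate with local Metropolis sweeps.

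## I. Introduction

### A. Setting and state of the art

One way to sample a Gibbs–Boltzmann distribution $P$ is to learn a tractable approximation $Q$ and use it to propose whole configurations. Global Annealing repeats this along a temperature schedule, fitting $Q$ by maximum likelihood [1–3]. That is, it minimizes the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$. Variational training minimizes $\mathrm{KL}(Q\|P)$ instead [4]. The global moves can be alternated with local ones [3,5].

The Curie–Weiss (CW) model with a one-layer, or shallow, Masked Autoencoder for Distribution Estimation (MADE) [6] is a basic test case. Ciarella *et al.* [2] derived equations for its optimal weights and found numerically that the divergence per spin vanishes. They argued that a small divergence per spin should be necessary for useful proposals. Del Bono, Ricci-Tersenghi and Zamponi [3] analyzed the weights at finite $N$, their training, and one annealing step from the critical point. That analysis is expanded in [7], and both works regard the architecture as adequate for the model.

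Biazzo [8] constructed an exact, deeper architecture for the CW model and observed numerically that one-layer networks are less accurate. For a spin glass, Miyamoto *et al.* [9] measured a power-law relaxation time with a trained MADE. General inequalities bound the acceptance rate from below by means of the symmetrized divergence [10], and bound autocorrelations from below by means of the acceptance rate [11]. To our knowledge, the large-$N$ acceptance rate of the shallow MADE in the ordered phase has not been determined.

We ask whether the weights that fit the CW model best are also the ones that sample it best, and, if not, how much fit must be given up.

### B. Summary of results and outline of the work

Fix an inverse temperature $\beta>1$, let $m>0$ solve $m=\tanh\beta m$, and put
$$\lambda=\beta(1-m^2)\in(0,1),\qquad \mu=1-\lambda .$$
The two exponents are
$$\alpha=\frac{\sqrt{\lambda^2+\mu^2}-\mu}{2},\qquad \alpha_*=\frac{\lambda^2}{2(1+\mu^2)}. \tag{1}$$
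They satisfy $0<\alpha_*<\alpha<1/2$. Both tend to $1/2$ as $\beta\downarrow1$ and to $0$ as $\beta\to\infty$. At $\beta=1.2$ they are $\alpha\approx0.215$ and $\alpha_*\approx0.209$.

Write $D=\mathrm{KL}(P\|Q)$ for the loss and $A$ for the equilibrium acceptance rate. For the shallow MADE without biases we prove the following.

- The maximum-likelihood network has $D=\frac{\lambda^2}{2}\log N+O(1)$ and $A=N^{-\alpha+o(1)}$. No network with weights shared along rows, the class used in [3], has a better exponent (Sec. IV A, Theorem 1).
- Arbitrary weights satisfy $A\le C_a[(1+D)/N]^a$ for every $0<a<\alpha_*$, and the exponent $\alpha_*$ is sharp. Thus an extensive loss is *necessary* for a non-vanishing acceptance rate (Sec. IV B, Theorem 2).
- When global moves alternate with local sweeps, the relaxation time is of order $1/A$, provided $A$ is not exponentially small (Sec. III C, Proposition 3).
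- Weights within a constant of the variational optimum give a bounded relaxation time. For large $N$ they are not shared and have extensive loss (Sec. IV C).

Section II fixes the notation. Section III proves the general estimates, which Sec. IV applies. Section V concludes.

## II. Background

Throughout, $\beta>1$ is fixed. The positive constants $c,C$ may change from line to line. They depend on $\beta$ and on parameters declared fixed, but never on $N$ or on the weights.

### A. The Curie–Weiss model

For $\sigma\in\{\pm1\}^N$ let $M=\sum_i\sigma_i$ and $P(\sigma)\propto e^{\beta M^2/2N}$. Define
$$p_g(s)=\frac{e^{gs}}{2\cosh g},\qquad \pi_g=p_g^{\otimes N},\qquad h=\beta m,\qquad \pi=\pi_h,\qquad v=1-m^2 .$$
The Hubbard–Stratonovich transformation writes $P$ as a mixture of the $\pi_g$. The mixing density is proportional to $e^{-N\phi(g)}$, where $\phi(g)=g^2/2\beta-\log\cosh g$. Let $\langle\cdot\rangle$ be the average over this density conditioned on $g>0$, and let $P^+=\langle\pi_g\rangle$. Then $2P(\sigma)=P^+(\sigma)+P^+(-\sigma)$.

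On $[0,\infty)$ the function $\phi$ has its only minimum at $h$, has $\phi''(h)=\mu/\beta>0$, and grows quadratically. Hence $\phi(g)-\phi(h)\asymp(g-h)^2$ there, and
$$g\ \text{ has density at most }\ C\sqrt N\,e^{-cN(g-h)^2}. \tag{2}$$
For the same reason the partition function is at most $C2^Ne^{-N\phi(h)}$. Since $\beta M^2/2N\ge\pm hM-Nh^2/2\beta$, it follows that
$$P\ge c\,\pi_{\pm h}\quad\text{pointwise}. \tag{3}$$

We also use three elementary single-spin estimates:
$$\mathrm{KL}(p_g\|p_H)\le\tfrac12(H-g)^2,\qquad \mathrm{KL}(p_g\|p_H)=\tfrac v2(H-g)^2+O(|g-h|^3+|H-h|^3), \tag{4}$$
$$\mathrm{KL}(p_h\|p_H)\ge-2\log\sum_s\sqrt{p_h(s)p_H(s)}\ge c\min\{(H-h)^2,1\}. \tag{5}$$

### B. The MADE architecture

The network is specified by real weights $J_{ij}$, with $J_{ij}=0$ for $j\ge i$:
$$Q(\sigma)=Q_J(\sigma)=\prod_{i=1}^Np_{H_i}(\sigma_i),\qquad H_i=\sum_jJ_{ij}\sigma_j .$$
Note that $Q(\sigma)=Q(-\sigma)$. The weights are *shared* if $J_{ij}$ does not depend on $j<i$. The loss $D(J)=\mathrm{KL}(P\|Q_J)$ is the cross entropy for an infinite training set, minus the entropy of $P$. We set
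$$s_i=\sum_jJ_{ij},\qquad d_i=(s_i-\beta)^2+\sum_jJ_{ij}^2,\qquad \bar\sigma_i=\frac1i\sum_{j\le i}\sigma_j .$$

### C. Algorithms

A global move from $\sigma$ draws $\sigma'\sim Q$ and accepts it with probability $\min\{1,P(\sigma')Q(\sigma)/[P(\sigma)Q(\sigma')]\}$. We call its transition matrix $\mathbb P_{\rm M}$. Its equilibrium acceptance rate is
$$A(J)=\sum_{\sigma,\sigma'}\min\{P(\sigma)Q(\sigma'),\,P(\sigma')Q(\sigma)\}.$$
A local move, with matrix $\mathbb P_{\rm L}$, attempts a Metropolis flip at a uniformly chosen site. As in [3], one round consists of a global move and a local sweep, and has matrix $\mathbb K=\mathbb P_{\rm M}\mathbb P_{\rm L}^N$.

The *relaxation time* $\tau(J)$ is the least $\ell$ such that $\|\mathbb K^\ell f\|\le\frac12\|f\|$ for every mean-zero $f\in L^2(P)$.

## III. Methods

### A. Analysis of the loss

#### 1. Weights of a network with small loss

**Lemma 1.** *For all weights,*
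$$c\sum_i\min\{d_i,1\}\le1+D(J)\le C\Big(1+\sum_id_i\Big).$$

*Proof.* Convexity, spin-flip symmetry and (4) give $D\le\frac12\sum_i\langle\mathbb E_{\pi_g}(H_i-g)^2\rangle$. Moreover,
$$\mathbb E_{\pi_g}(H_i-g)^2\le\sum_jJ_{ij}^2+(s_i\tanh g-g)^2\le2d_i+C(g-h)^2 .$$
The upper bound follows from (2).

By (3), $P=c\pi+(1-c)P'$ for some distribution $P'$. The entropy of a mixture of two distributions exceeds their average entropy by at most $\log2$. Hence $c\,\mathrm{KL}(\pi\|Q)\le D+\log2$.

Under $\pi$, the variable $X=H_i-h$ satisfies
$$\mathbb EX^2=v\sum_jJ_{ij}^2+m^2(s_i-\beta)^2\asymp d_i,\qquad \mathbb EX^4\le Cd_i^2 .$$
The Paley–Zygmund inequality gives $\mathbb E\min\{X^2,1\}\ge c\min\{d_i,1\}$. The lower bound follows from (5) and the chain rule for $\mathrm{KL}(\pi\|Q)$. ∎

#### 2. Optimal values of the weights

The sharing of the optimal weights, and their approximate value $\beta/(i-1)$, were observed in [2]. We need an error bound.

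**Lemma 2.** *The loss has a unique minimizer $J^*$. Its weights are shared, and $s_i^*=\beta+O(i^{-1}+N^{-1/2})$.*

*Proof.* The cross entropy is a sum over rows. Each term is strictly convex, coercive and invariant under permutations of the entries of its row. This gives uniqueness and sharing.

For $i\ge2$, the number $s_i^*$ therefore minimizes $L(s)=-\mathbb E_P\log p_{s\bar\sigma_{i-1}}(\sigma_i)$. Keep only the event $s\bar\sigma_{i-1}\sigma_i<0$, and use (3) and $\mathbb E_\pi|\bar\sigma_{i-1}|\ge m$. This gives $L(s)\ge c|s|$. Since $L(0)=\log2$, we get $|s_i^*|\le C$.

On any fixed bounded interval, $L''(s)\ge\operatorname{sech}^2(s)\,\mathbb E_P\bar\sigma_{i-1}^2\ge c$. Expanding to second order around $m_g=\tanh g$ gives
$$L'(\beta)=\mathbb E_P\big[\bar\sigma_{i-1}\big(\tanh(\beta\bar\sigma_{i-1})-\sigma_i\big)\big]=\big\langle m_g\big(\tanh(\beta m_g)-m_g\big)\big\rangle+O(1/i).$$
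The quantity being averaged vanishes at $g=h$, so its average is $O(N^{-1/2})$ by (2). ∎

### B. Analysis of the acceptance rate

#### 1. Reduction to an overlap

Let $B=\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}$ be the Bhattacharyya overlap. We use the elementary bounds
$$\frac{cB^2}{\log(e/B)}\le A\le B^2. \tag{6}$$
The right inequality follows from $\min\{x,y\}\le\sqrt{xy}$.

For the left one, let $B_l$ be the contribution to $B$ of the set $\{e^l\le P/Q<e^{l+1}\}$. Pairs in the same set give $A\ge e^{-1/2}\sum_lB_l^2$. Since $B_l\le e^{(1-|l|)/2}$, the indices $|l|\le C\log(e/B)$ carry at least half of $B$. Cauchy–Schwarz completes the argument.

#### 2. Upper bound

Near the positive state, a change $x$ in $H_i/\beta$ shifts the mean of the next spin by about $\lambda x$. We compare the network with an auxiliary process in which this response is increased to $\omega x$. The amplified process rarely ends at the equilibrium magnetization, and Hölder's inequality converts this into a bound on $B$. Define
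$$a(\omega)=\frac{\lambda^2}{2[\omega^2+(\omega-\lambda)^2]},$$
which is at most $1/2$ for $\omega\ge\lambda$.

**Proposition 1.** *Fix $\omega\in[\lambda,1]$ and $0<a<a(\omega)$. There is $\delta_0>0$ such that the following holds whenever $0<\delta\le\delta_0$ and $n=\lfloor\delta N\rfloor\ge1/\delta$. Let $\{1,\dots,n\}=G\sqcup S$, where*
$$d_j\le\delta\quad\text{and}\quad\sum_{i\in G}J_{ij}^2\le\delta\qquad\text{for all }j\in G. \tag{7}$$
*Define $u_n,u_{n-1},\dots,u_1$, and then $V$ and $T$, by*
$$u_j=1+\frac\omega\beta\sum_{i\in G}J_{ij}u_i,\qquad V=n+\sum_{j\in G}u_j^2,\qquad T=V+\sum_{j\in S}\min\{u_j^2,V\}. \tag{8}$$
*Then*
$$A(J)\le C\delta^{-1}(n/T)^a+Ce^{-c/\delta}.$$

*Proof.* Choose $b\in(a,a(\omega))$, $\gamma\in(0,1)$ and $\epsilon>0$ with $b(\gamma-2\epsilon)\ge a$. We will then fix a small $t>0$, and finally $\delta_0$. Write
$$\xi_i=\sigma_i-m,\qquad x_i=\frac{H_i-h}\beta=\frac1\beta\Big[\sum_jJ_{ij}\xi_j+m(s_i-\beta)\Big].$$

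*Step 1: passage to a product measure.* Taking marginals can only increase the overlap. So from now on all measures are restricted to the first $n$ spins. By symmetry, $B\le2\sum\sqrt{P^+Q}$.

Let $\Omega_0=\{|\sum_{i\le n}\xi_i|\le\sqrt{n/\delta}\}$. By (2) and Hoeffding's inequality, $P^+(\Omega_0^c)\le Ce^{-c/\delta}$. On $\Omega_0$, convexity of $\log\cosh$ gives
$$P^+/\pi\le\big\langle e^{(g-h)\sum_{i\le n}\xi_i}\big\rangle\le\big\langle e^{|g-h|\sqrt N}\big\rangle\le C .$$
Applying Cauchy–Schwarz on $\Omega_0^c$, we obtain
$$B\le C\sum_{\Omega_0}\sqrt{\pi Q}+Ce^{-c/\delta}. \tag{9}$$

*Step 2: removal of large fields.* For $0<r\le1$ let $K_r=\#\{i\le n:|x_i|>r\}$. Summing over $\sigma_n,\dots,\sigma_1$ in turn and using (5) gives $\sum\sqrt{\pi Q}\,e^{cr^2K_r}\le1$. Hence
$$\sum_{\{K_r\ge k\}}\sqrt{\pi Q}\le e^{-cr^2k}. \tag{10}$$
Neither (9) nor (10) uses assumption (7).

We claim that the event
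$$\Omega_1=\Big\{K_{t/4}\le1/\delta,\ \max_{i\in G}|x_i|>t\Big\}$$
has $\pi(\Omega_1)\le Ce^{-c/\delta}$. Draw $\sigma\sim\pi$, and obtain $\sigma'$ by resampling each spin independently with probability $1/2$. The pair is exchangeable. The resampling operator is positive semidefinite and fixes constants, so $\Pr(\sigma,\sigma'\in\Omega_1)\ge\pi(\Omega_1)^2$.

Call $(\sigma,\sigma')$ exceptional if $K_{t/4}(\sigma)\le1/\delta$ and some $i\in G$ satisfies both
$$|x_i(\sigma)|>t/4\qquad\text{and}\qquad|x_i(\sigma')-x_i(\sigma)/2|>t/4 .$$
For $i\in G$, the conditional mean of $x_i(\sigma')$ given $\sigma$ is $x_i(\sigma)/2+O(\sqrt\delta)$. For small $\delta_0$, Hoeffding's inequality and (7) therefore bound the probability of being exceptional by $2\delta^{-1}e^{-c/\delta}$.

Suppose both configurations lie in $\Omega_1$. Exchanging them if necessary, let $|x_i(\sigma)|>t$ be the largest of the values $|x_j(\sigma)|,|x_j(\sigma')|$ with $j\in G$. If $(\sigma,\sigma')$ is not exceptional, then $|x_i(\sigma')|>t/4$. Also $|x_i(\sigma)-x_i(\sigma')/2|>t/2$ by maximality, so $(\sigma',\sigma)$ is exceptional. This proves the claim.

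Combining the claim with (9) and (10) gives
$$B\le C\sum_{\Omega}\sqrt{\pi Q}+Ce^{-c/\delta},\qquad \Omega=\Omega_0\cap\Big\{\max_{i\in G}|x_i|\le t\Big\}. \tag{11}$$

*Step 3: the amplified process.* Let $\hat x_i=x_i$ if $i\in G$ and $|x_i|\le t$, and $\hat x_i=0$ otherwise. Let $W$ be the distribution under which $\sigma_i$, given the earlier spins, has the law $w_i$ with mean $m+\omega\hat x_i$. For small $t$ we claim that
$$\sum_{s=\pm1}\Big[\sqrt{p_h(s)p_{H_i}(s)}\;w_i(s)^{-b}\Big]^{1/(1-b)}\le1. \tag{12}$$
If $w_i=p_h$, this is Hölder's inequality, because $b\le1/2$.

Otherwise the three laws have fields $h$, $h+\lambda x_i/v$ and $h+\omega x_i/v+O(x_i^2)$, and their exponents sum to one. Expanding $\log\cosh$, the logarithm of the left side of (12) is
$$\frac{x_i^2}{2v}\left[\Big(\frac{\lambda/2-b\omega}{1-b}\Big)^2-\frac{\lambda^2/2-b\omega^2}{1-b}\right]+O(|x_i|^3)=-\frac{\lambda^2x_i^2}{8v(1-b)^2}\Big(1-\frac b{a(\omega)}\Big)+O(|x_i|^3).$$
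This is nonpositive when $t$ is small, which proves (12).

Summing over the spins in reverse order gives $\sum(\sqrt{\pi Q}\,W^{-b})^{1/(1-b)}\le1$. Hölder's inequality now yields
$$\sum_\Omega\sqrt{\pi Q}\le W(\Omega)^b. \tag{13}$$

*Step 4: fluctuations of the spins in $G$.* Put $\eta_i=\xi_i-\omega\hat x_i$. On $\Omega$, the recursion (8) gives
$$\sum_{i\le n}\xi_i=Y+\sum_{j\in G}u_j\eta_j,\qquad Y=\frac{\omega m}\beta\sum_{i\in G}u_i(s_i-\beta)+\sum_{j\in S}u_j\xi_j . \tag{14}$$
Under $W$ the spins in $S$ are independent with law $p_h$. Conditionally on all of them, the spins in $G$ are still generated in order by the laws $w_i$. Thus $(\eta_j)_{j\in G}$ are martingale differences, bounded by $2$, with conditional variances $v+O(t)$.

Let $V_j=n+\sum_{i\in G,\,i>j}u_i^2$, so that $V_0=V$ and $V_n=n$. For $j\in G$, Cauchy–Schwarz and (7) give
$$u_j^2\le(1/n+\delta)V_j\le2\delta V_j .$$

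We use a self-similar test function, in the spirit of the martingale small-ball estimates of [12,13]. With $Z$ a standard Gaussian, set $f(y,U)=\mathbb E|y+\sqrt{vU}Z|^{-\gamma}$. Then
$$\partial_Uf=\tfrac v2\partial_y^2f,\qquad f\asymp(U+y^2)^{-\gamma/2},\qquad|\partial_y^lf|\le CU^{-l/2}f\quad(l\le4).$$
The lower bound on $f$ is Jensen's inequality. The upper bounds follow by differentiating the Gaussian density and using $\mathbb E[|Z|^l|z+Z|^{-\gamma}]\le C(1+|z|)^{-\gamma}$.

For $j\in G$, Taylor's formula shows that both $\mathbb E_W[f(y+u_j\eta_j,V_j)\mid\sigma_S,\sigma_{<j}]$ and $f(y,V_{j-1})$ equal
$$f(y,V_j)+\frac{vu_j^2}2\,\partial_y^2f(y,V_j)+O\Big((t+\sqrt\delta)\frac{u_j^2}{V_j}f(y,V_j)\Big).$$
The implied constant depends only on $\beta$ and $\gamma$. For small $t$ and $\delta_0$, the ratio of the first quantity to the second is therefore at most $(V_{j-1}/V_j)^\epsilon$. Iterating gives
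$$\mathbb E_W\Big[f\Big(Y+\sum_{j\in G}u_j\eta_j,\,n\Big)\,\Big|\,\sigma_S\Big]\le(V/n)^\epsilon f(Y,V).$$
By (14), the integrand on the left is at least $c(n/\delta)^{-\gamma/2}$ on $\Omega$. Hence
$$W(\Omega)\le C\delta^{-1/2}(n/V)^{\gamma/2-\epsilon}\;\mathbb E_W(1+Y^2/V)^{-\gamma/2}. \tag{15}$$

*Step 5: fluctuations of the spins in $S$.* Let $\mathcal Q(X,r)$ be the largest probability that $X$ lies in a closed interval of length $r$. The Kolmogorov–Rogozin inequality [14] states that, for independent $X_j$ and $0<r_j\le r$,
$$\mathcal Q\Big(\sum_jX_j,r\Big)\le Cr\Big[\sum_jr_j^2\big(1-\mathcal Q(X_j,r_j)\big)\Big]^{-1/2}.$$
Apply it to the nonzero terms $X_j=u_j\xi_j$, $j\in S$, with $r=\sqrt V$ and $r_j=\min\{|u_j|,\sqrt V\}$. Here $1-\mathcal Q(X_j,r_j)=(1-m)/2$. We get $\mathcal Q(Y,\sqrt V)\le C\chi$ with $\chi=\sqrt{V/T}$. (If $T\le2V$, this bound is trivial.)

Cover $\{|Y|\le\sqrt V/\chi\}$ by intervals of length $\sqrt V$. Then
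$$\mathbb E_W(1+Y^2/V)^{-\gamma/2}\le C\chi\sum_{1\le l\le1+1/\chi}l^{-\gamma}+\chi^\gamma\le C\chi^\gamma .$$
With (15), this gives $W(\Omega)\le C\delta^{-1/2}(n/T)^{\gamma/2-\epsilon}$. The proposition follows from (13), (11) and $A\le B^2$. ∎

#### 3. Lower bound

The matching lower bounds come from networks whose fields are running averages. Fix $\kappa\in[1,2]$, let $2\le k\le N$, and define
$$y_2=\dots=y_k=m\sigma_1,\qquad y_{i+1}=y_i+\frac\kappa i(\sigma_i-y_i)\quad(i\ge k). \tag{16}$$
When $k=2$ we also allow the initial value $y_2=\sigma_1$. Let $\theta=\theta(\kappa)$ be the positive root of
$$\theta^2+[(1+\mu)\kappa-1]\,\theta=\lambda^2\kappa^2/4. \tag{17}$$

**Proposition 2.** *If $H_i=\beta y_i+O(i^{-1}+N^{-1/2})$ uniformly in $\sigma$ and $i\ge2$, then*
$$A\ge\frac{c\,(k/N)^{\theta}}{\log(eN/k)} .$$

*Proof.* By (3) and Jensen's inequality, every distribution $R$ satisfies
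$$-2\log B\le C+\mathrm{KL}(R\|\pi)+\mathrm{KL}(R\|Q). \tag{18}$$
Put $z_i=y_i-m$ and $\rho=\lambda/2-\theta/\kappa$. By (17), $\rho\in(0,1/2)$. Under $R$, let $\sigma_1=1$, and give $\sigma_i$ conditional mean $m+\rho z_i$ for $i\ge2$. Since $|y_i|\le1$, these means stay away from $\pm1$.

With $q=\kappa(1-\rho)>1/2$ and $\eta_i=\sigma_i-m-\rho z_i$, we have
$$z_{i+1}=(1-q/i)z_i+\kappa\eta_i/i\qquad(i\ge k).$$
Thus $z_i$ is a deterministic term $O(i^{-q})$ plus a sum of the martingale differences $\eta_j$, $k\le j<i$. Their coefficients lie between $0$ and $\kappa(j+1)^q/(j\,i^q)$.

Azuma's inequality gives $\mathbb E_R|z_i|^3\le Ci^{-3/2}$. Hence $\mathbb E_R\eta_j^2=v+O(j^{-1/2})$, and orthogonality gives
$$\mathbb E_Rz_i^2\le\frac{\kappa^2v}{(2q-1)\,i}+Ci^{-1-c}.$$

The fields of $R$ and $Q$ are $h+\rho z_i/v+O(z_i^2)$ and $h+\lambda z_i/v+O(i^{-1}+N^{-1/2})$. By (4), spin $i\ge2$ contributes
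$$\frac{\rho^2+(\lambda-\rho)^2}{2v}\,\mathbb E_Rz_i^2+O\big(i^{-3/2}+(iN)^{-1/2}\big)$$
to the right side of (18). The errors have a bounded sum, and $z_i=0$ for $2\le i<k$. Therefore
$$-2\log B\le C+\frac{\kappa^2[\rho^2+(\lambda-\rho)^2]}{2(2q-1)}\log\frac Nk .$$
The coefficient of the logarithm equals $(\lambda^2\kappa^2/4+\theta^2)/[(1+\mu)\kappa-1+2\theta]$, which is $\theta$ by (17). Now apply (6). ∎

### C. From the acceptance rate to the relaxation time

Local moves alone need exponential time to pass between the two states, but they relax quickly within one. We use the following result of Ding, Lubetzky and Peres [15, Theorem 2]. For fixed $\beta>1$, single-site heat-bath dynamics, with $\sigma$ replaced by $-\sigma$ whenever $M<0$, has spectral gap of order $1/N$.

**Proposition 3.** *For large $N$ and all weights,*
$$\frac c{A(J)+e^{-cN}}\le\tau(J)\le\frac C{A(J)} .$$

*Proof.* Expectations and norms refer to $P$. For any function $F$ and any $0\le\varphi\le1$,
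$$(\mathbb E\varphi)\,\|F\|^2\le2\,\mathbb E[\varphi F^2]+3\operatorname{Var}|F|. \tag{19}$$
To see this, multiply $(\mathbb E|F|)^2\le2F^2+2(|F|-\mathbb E|F|)^2$ by $\varphi$, average, and add $(\mathbb E\varphi)\operatorname{Var}|F|$.

Both moves commute with $\sigma\mapsto-\sigma$, so we treat even and odd functions separately.

*Even functions.* On these, the dynamics of [15] acts as the ordinary heat bath. Metropolis flip probabilities dominate heat-bath ones. Hence $\operatorname{Var}f\le CN\mathcal E_{\rm L}(f)$ for even $f$, where $\mathcal E_{\rm L}$ is the Dirichlet form of $\mathbb P_{\rm L}$.

The holding probability $\varphi(\sigma)=\mathbb P_{\rm L}(\sigma,\sigma)$ has mean at least $c$, since $|M|/N$ concentrates at $m$. So (19) gives
$$\mathbb E[f(I+\mathbb P_{\rm L})f]\ge\mathcal E_{\rm L}(|f|)+2\,\mathbb E[\varphi f^2]\ge c\|f\|^2/N .$$
On even mean-zero functions, the spectrum of $\mathbb P_{\rm L}$ thus lies in $[-1+c/N,\,1-c/N]$. For such functions $\|\mathbb Kf\|\le\|\mathbb P_{\rm L}^Nf\|\le(1-c)\|f\|$. It also follows that every even $f$ satisfies $\operatorname{Var}f\le C\mathcal E(f)$, where $\mathcal E(f)=\|f\|^2-\|\mathbb P_{\rm L}^Nf\|^2$ is the Dirichlet form of $\mathbb P_{\rm L}^{2N}$.

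*Odd functions.* Put $F=\mathbb P_{\rm L}^Nf$. Since $|F|$ is even,
$$\operatorname{Var}|F|\le C\mathcal E(|F|)\le C\mathcal E(F)\le C\mathcal E(f).$$
Now let $\varphi(\sigma)$ be the probability of accepting a global move from $\sigma$, so that $\mathbb E\varphi=A$. An accepted proposal has a symmetric law, so $\mathbb Kf=(1-\varphi)F$. By (19),
$$A\|f\|^2\le\mathcal E(f)+A\|F\|^2\le C\big(\mathcal E(f)+\mathbb E[\varphi F^2]\big)\le C\big(\|f\|^2-\|\mathbb Kf\|^2\big).$$
Hence $\mathbb K$ has norm at most $1-cA$ on all mean-zero functions. This proves the upper bound.

For the lower bound take $f=\operatorname{sign}M$. Its value changes during a round only if the global move is accepted or the sweep visits $\{|M|\le1\}$. In equilibrium this has probability at most $A+Ce^{-cN}$, by (2) and Hoeffding's inequality. Therefore
$$\mathbb E[f\,\mathbb K^\ell f]\ge\|f\|^2-2\ell(A+Ce^{-cN}).$$
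Since $\|f\|\to1$, taking $\ell=\tau$ completes the proof. ∎

## IV. Results

### A. Perfectly trained MADE

**Theorem 1.** *Fix $\beta>1$. As $N\to\infty$, the maximum-likelihood weights satisfy*
$$D(J^*)=\frac{\lambda^2}2\log N+O(1),\qquad \frac{cN^{-\alpha}}{\log N}\le A(J^*)\le\sup_{J\ \mathrm{shared}}A(J)\le N^{-\alpha+o(1)} .$$
*Consequently $\tau(J^*)=N^{\alpha+o(1)}$.*

*Proof. The loss.* By symmetry,
$$D=\langle\mathrm{KL}(\pi_g\|Q)\rangle-\langle\mathrm{KL}(\pi_g\|P)\rangle .$$
The last average is bounded, by (2)–(4). By Lemma 2, for $i\ge2$,
$$H_i-g=\beta(\bar\sigma_{i-1}-\tanh g)+O(i^{-1}+N^{-1/2}+|g-h|).$$
By (4), spin $i$ thus contributes $\beta^2v^2/(2i)+O(i^{-3/2}+(iN)^{-1/2})$ to the first average. Summing over $i$ gives the formula for $D(J^*)$.

*The lower bound.* With $\kappa=1$, $k=2$ and $y_2=\sigma_1$, recursion (16) gives $y_i=\bar\sigma_{i-1}$. Lemma 2 shows that Proposition 2 applies, and $\theta(1)=\alpha$.

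*The upper bound.* Take any shared weights, so that $H_i=s_i\bar\sigma_{i-1}$. Set $\delta=(\log N)^{-2}$, $n=\lfloor\delta N\rfloor$, $n_1=\lceil\delta^{-3}\rceil$ and
$$G=\{n_1<i\le n:\ (s_i-\beta)^2\le\delta/2\}.$$
For large $N$ this set satisfies (7).

Suppose first that more than $n_1$ indices in $(n_1,n]$ lie outside $G$. Except on an event of $\pi$-probability at most $2Ne^{-c\delta n_1}$, we have $|\bar\sigma_{i-1}-m|\le m\sqrt\delta/(8\beta)$ for all $i>n_1$. Each of the missing indices then has $|H_i-h|>c\sqrt\delta$. By (9) and (10), $B\le Ce^{-c\log^2N}$, which is more than enough.

Otherwise $\sum_{j\in G}1/(j-1)=(1+o(1))\log N$. For shared weights, (8) becomes
$$u_n=1,\qquad u_{j-1}=u_j\Big[1+\mathbf 1_{j\in G}\,\frac{\omega s_j}{\beta(j-1)}\Big].$$
Thus $u_{\min G}=N^{\omega+o(1)}$ and $T\ge N^{2\omega-o(1)}$, uniformly in the weights. Letting $a\uparrow a(\omega)$ in Proposition 1 gives
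$$A\le N^{-(2\omega-1)a(\omega)+o(1)} .$$
Choose $\omega=(1+r)/2$ with $r=\sqrt{\lambda^2+\mu^2}$. Then $\omega\in[\lambda,1]$ and
$$(2\omega-1)a(\omega)=\frac{r\lambda^2}{(r+\mu)^2+\lambda^2}=\frac{r-\mu}2=\alpha .$$
The statement about $\tau$ follows from Proposition 3. ∎

The upper bound covers all shared weights. Within that class, neither stopping the training early nor training at another temperature can improve the exponent.

### B. MADE with arbitrary weights

Removing the sharing constraint does not change the minimizer of the loss, by Lemma 2. It does allow faster samplers, and the next theorem gives their cost in likelihood.

**Theorem 2.** *Fix $\beta>1$.*

*(a) For every $0<a<\alpha_*$ there is $C_a$ such that, for all $N$ and all weights,*
$$A(J)\le C_a\Big(\frac{1+D(J)}N\Big)^a .$$

*(b) For every $2\le k\le N$ there are weights $J^{(k)}$ with*
$$D(J^{(k)})\le C(k+\log N),\qquad A(J^{(k)})\ge\frac{c\,(k/N)^{\alpha_*}}{\log(eN/k)} .$$

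*In particular, for fixed $0<\vartheta\le1$,*
$$\sup_{D(J)\le N^\vartheta}A(J)=N^{-(1-\vartheta)\alpha_*+o(1)},\qquad\inf_{D(J)\le N^\vartheta}\tau(J)=N^{(1-\vartheta)\alpha_*+o(1)} .$$

*Proof.* (a) Put $\varepsilon=(1+D)/N$. We may assume that $\varepsilon$ is smaller than a suitable constant. Fix $0<\zeta<1/2$ with $a+2\zeta<\alpha_*$, and let $\delta=\varepsilon^\zeta$. Since $N\ge1/\varepsilon$, we have $n=\lfloor\delta N\rfloor\ge1/\delta$.

Let $G_0=\{i\le n:d_i\le\delta\}$. By Lemma 1, $\sum_{i\in G_0}d_i\le C\varepsilon N$, and at most $C\varepsilon N/\delta$ indices $i\le n$ lie outside $G_0$. Obtain $G$ by deleting from $G_0$ every $j$ with $\sum_{i\in G_0}J_{ij}^2>\delta$. This deletes at most $C\varepsilon N/\delta$ further indices. So (7) holds, and for a suitable $\Delta=C\varepsilon N/\delta$,
$$|S|\le\Delta\le n/2,\qquad\sum_{i\in G}d_i\le\Delta .$$

Take $\omega=1$, for which $a(1)=\alpha_*$. Let $\Lambda=\{j\in S:u_j^2>V\}$. Summing the recursion (8) over all $j\le n$ outside $\Lambda$ gives
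$$n-|\Lambda|=\sum_{j\in S\setminus\Lambda}u_j+\frac1\beta\sum_{i\in G}u_i\Big(\beta-s_i+\sum_{j\in\Lambda}J_{ij}\Big).$$
By Cauchy–Schwarz, the first sum is at most $\sqrt{\Delta T}$. The square of the last bracket is at most $(1+|\Lambda|)d_i$. The second term is therefore at most $\sqrt{V(1+|\Lambda|)\Delta}\le\sqrt{\Delta T}$.

It follows that $n/2\le2\sqrt{\Delta T}$, and so
$$n/T\le16\Delta/n\le C\varepsilon/\delta^2 .$$
Apply Proposition 1 with exponent $a+2\zeta\le1/2$. It gives
$$A\le C\delta^{-2}\varepsilon^{a+2\zeta}+Ce^{-c/\delta}\le C\varepsilon^a .$$

(b) Take $H_i=\beta y_i$ for $i\ge2$, with $y_i$ as in (16) and
$$\kappa=\frac{1+\mu}{1+\mu^2}\in[1,2].$$
These fields are linear in the earlier spins, so they define a shallow MADE. Substitution in (17) gives $\theta(\kappa)=\alpha_*$. Proposition 2 then gives the bound on $A$.

For $i\ge k$ put $\Pi_i=\prod_{k\le l<i}(1-\kappa/l)\le k/i$. Then $J_{i1}=h\Pi_i$ and $s_i-\beta=(h-\beta)\Pi_i$. The remaining nonzero weights are
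$$J_{ij}=\frac{\beta\kappa}j\prod_{j<l<i}\Big(1-\frac\kappa l\Big)\le\frac Ci\qquad(k\le j<i).$$
Hence $d_i\le C(1/i+k^2/i^2)$ for $i\ge k$, while $d_i\le C$ for $i<k$. Lemma 1 gives the bound on $D$.

The final assertions follow from (a), from (b) with $k=\lfloor cN^\vartheta\rfloor$ for a small $c$, and from Proposition 3. ∎

By (16), a configuration of $Q_{J^{(k)}}$ can be generated and evaluated in $O(N)$ operations. A round therefore has the same order of cost as with shared weights.

### C. Comparison with variational training

**Corollary.** *Fix $\beta>1$. Then $\inf_J\mathrm{KL}(Q_J\|P)$ is bounded in $N$. For fixed $K$ and large $N$, all weights with $\mathrm{KL}(Q_J\|P)\le K$ satisfy*
$$\tau(J)\le C_K,\qquad D(J)\ge c_KN .$$
*Shared weights instead satisfy $\mathrm{KL}(Q_J\|P)\ge(\alpha-o(1))\log N$.*

*Proof.* The network $J^{(N)}$ has $H_i=h\sigma_1$ for every $i\ge2$. By (3), $Q\le C(\pi_h+\pi_{-h})\le CP$, so $\mathrm{KL}(Q\|P)\le C$.

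If $\mathrm{KL}(Q\|P)\le K$, Jensen's inequality gives $B\ge e^{-K/2}$. By (6), $A\ge ce^{-K}/(1+K)$ with $c$ independent of $K$. The remaining assertions follow from Proposition 3, Theorem 2(a) and Theorem 1, respectively. ∎

The mode collapse found in variational training in [2] relies on bias terms. It cannot occur here, because $Q$ is symmetric under spin flip.

## V. Conclusions

At a fixed temperature in the ordered phase of the CW model, the shallow MADE cannot have both a subextensive loss and a non-vanishing acceptance rate. Maximum likelihood gives a relaxation time $N^{\alpha+o(1)}$, and $\alpha_*$ determines how much can be gained by accepting a worse fit.

The mechanism is simple. Within one state, the correct conditional field is nearly constant. A linear layer can approximate it by averaging the earlier spins, which leaves a small error at every scale. It can instead read the state from the first spin, which gives a large error with fixed probability and almost none otherwise. The likelihood prefers the first strategy. The Metropolis test, which can reject the failures, prefers the second.

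These results concern fixed $\beta>1$, a single layer without biases, and the loss for infinite data. They do not cover the window $\beta-1=O(N^{-1/2})$ studied in [3]. They also leave open whether gradient descent finds the variational optimum. A nonlinear layer removes the obstruction for this model [8], and it would be useful to know whether similar trade-offs hold for deeper networks on models they cannot represent exactly.

## References

[1] B. McNaughton, M. V. Milošević, A. Perali and S. Pilati, *Boosting Monte Carlo simulations of spin glasses using autoregressive neural networks*, Phys. Rev. E **101**, 053312 (2020).

[2] S. Ciarella, J. Trinquier, M. Weigt and F. Zamponi, *Machine-learning-assisted Monte Carlo fails at sampling computationally hard problems*, arXiv:2210.11145.

[3] L. M. Del Bono, F. Ricci-Tersenghi and F. Zamponi, *Performance of machine-learning-assisted Monte Carlo in sampling from simple statistical physics models*, Phys. Rev. E **112**, 045307 (2025); arXiv:2505.22598.

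[4] D. Wu, L. Wang and P. Zhang, *Solving statistical mechanics using variational autoregressive networks*, Phys. Rev. Lett. **122**, 080602 (2019).

[5] M. Gabrié, G. M. Rotskoff and E. Vanden-Eijnden, *Adaptive Monte Carlo augmented with normalizing flows*, Proc. Natl. Acad. Sci. USA **119**, e2109420119 (2022).

[6] M. Germain, K. Gregor, I. Murray and H. Larochelle, *MADE: Masked autoencoder for distribution estimation*, ICML (2015).

[7] L. M. Del Bono, *Learning to sample: generative models for complex statistical physics systems*, PhD thesis, arXiv:2612.43498.

[8] I. Biazzo, *The autoregressive neural network architecture of the Boltzmann distribution of pairwise interacting spins systems*, arXiv:2302.08347.

[9] S. Miyamoto, M. Ohzeki and Y. Nishikawa, *Dynamical criticality of a machine-learning-assisted Monte Carlo algorithm for a mean-field spin glass model*, arXiv:2607.20243.

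[10] K. Neklyudov, E. Egorov, P. Shvechikov and D. Vetrov, *Metropolis-Hastings view on variational inference and adversarial training*, arXiv:1810.07151.

[11] M. S. Albergo, G. Kanwar and P. E. Shanahan, *Flow-based generative models for Markov chain Monte Carlo in lattice field theory*, arXiv:1904.12072.

[12] S. N. Armstrong and O. Zeitouni, *Local asymptotics for controlled martingales*, arXiv:1402.2402.

[13] J. R. Lee, Y. Peres and C. K. Smart, *A Gaussian upper bound for martingale small-ball probabilities*, arXiv:1405.5980.

[14] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chapter III.

[15] J. Ding, E. Lubetzky and Y. Peres, *Censored Glauber dynamics for the mean field Ising model*, J. Stat. Phys. **137**, 407 (2009); arXiv:0812.0633.
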